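# Relabeling Replaces Reweighting in Conditional Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted empirical risk minimization (weighted ERM) improves the risk of a classifier on large-margin regions, provided that the margin can be estimated from a well-specified model. We ask what its guarantees cost when there is no such model, but an instance may be labeled more than once. For a class of VC dimension $d$ containing the Bayes classifier, we attain the conditional risk bounds of weighted ERM, at all margin thresholds at once, with $O(d/\varepsilon)$ labels plus a term free of $d$. The leading term is optimal, and is a factor $\log(1/\varepsilon)$ below the guarantee for weighted ERM with the *true* margin. The weighted excess risk bound, from which the conditional bounds were originally derived, is strictly more expensive: it takes $\Theta\big((d+\log(1/\delta))\log(1/\varepsilon)/\varepsilon\big)$ labels. For general monotone weights, the coefficient of $d$ is a supremum over margin scales in the first problem and an integral in the second.

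## 1 Introduction

Empirical risk minimization (ERM) is usually judged by its excess risk over the whole domain. Let $(x,y)$ be an instance with label $y\in\{-1,1\}$, and write $\mathbb E[y\mid x]=\omega(x)f^*(x)$, where $f^*$ is a Bayes classifier and $\omega(x)\in[0,1]$ is the margin. If $f^*$ lies in a class $\mathcal F$ of VC dimension $d$, ERM on $n$ samples has excess risk $O(\sqrt{d/n})$. This bound allows all of the excess risk to fall on instances whose labels are nearly certain.

Zhang et al. [1] obtain a finer guarantee by weighting each loss term with an estimate of $\omega$. If that estimate has mean squared error $O(\varepsilon)$, then $O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ samples give, with probability $1-\delta$, the *weighted bound*

$$\mathcal R(\hat f)\triangleq\mathbb E\big[\omega(x)\big(\mathbf 1\{\hat f\ne y\}-\mathbf 1\{f^*\ne y\}\big)\big]=\mathbb E\big[\omega^2\,\mathbf 1\{\hat f\ne f^*\}\big]\le\varepsilon. \tag{1}$$

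This implies the *conditional bounds*

$$\mathbb E\big[\mathbf 1\{\hat f\ne y\}-\mathbf 1\{f^*\ne y\}\ \big|\ \omega\ge c\big]\le\frac{\varepsilon}{c\,\mathbb P(\omega\ge c)}\quad\text{for all $c>0$ with }\mathbb P(\omega\ge c)>0. \tag{2}$$

To estimate $\omega$, they assume that $\mathbb P(y=1\mid x)$ belongs to a known class of finite pseudo-dimension $d_P$. That is much stronger than $f^*\in\mathcal F$, since the ambiguity of an instance can vary arbitrarily while the decision boundary stays simple.

Another source of information about $\omega(x)$ is a second label for $x$. In this work we ask how many labels (1) and (2) require when nothing is assumed about $\omega$ and the learner decides how often to label each instance. Estimating $\omega$ to the accuracy required in [1] would take about $1/\varepsilon$ labels per instance, which cancels the benefit of reweighting. We show that this overhead is avoidable.

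Our approach searches for mistakes of the current classifier with sequential tests, one for each dyadic scale of the margin. For (1), every scale has to be paid for. For (2), the scales can share one budget. The sharing relies on a cascade of abstaining predictors, arranged so that the predictors that make more mistakes act on smaller regions, where mistakes are cheaper to find.

**Contribution.** Write $\Lambda=\log(1/\varepsilon)$. Table 1 gives a comparison with existing bounds.

- The conditional bounds (2) have label complexity $\Theta(d/\varepsilon)$, apart from an additive term free of $d$ that we determine up to a factor $\log\Lambda$ (Theorem 4.1).
- The weighted bound (1) has label complexity $\Theta((d+\log(1/\delta))\Lambda/\varepsilon)$ (Theorem 4.2). Deriving (2) from (1) therefore loses a logarithm, whatever the learner.
- A single stopping rule, independent of $\mathcal F$, attains the latter rate and tolerates misspecification (Theorem 4.3).
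- The bounds extend to every monotone weighting of the margin (Theorems 4.4 and 4.5).

| Procedure | Knowledge of $\omega$ | Conditional bounds (2) | Weighted bound (1) |
|---|---|---|---|
| Best learner with one label per instance | none | $\Theta(d/\varepsilon^2)$ | $\Theta(d/\varepsilon^2)$ |
| Weighted ERM [1] | well-specified model | $O((d+d_P)\Lambda/\varepsilon)$ | $O((d+d_P)\Lambda/\varepsilon)$ |
| Weighted ERM [1] | exact | $O(d\Lambda/\varepsilon)$ | $O(d\Lambda/\varepsilon)$ |
| Relabeling (this work) | none | $\Theta(d/\varepsilon)$ | $\Theta(d\Lambda/\varepsilon)$ |

*Table 1: Total number of labels, counting repetitions, for constant $\delta$ and $d\ge\Lambda\log\Lambda$, in the worst case over classes. The first row follows from the ERM bound and Proposition 1.*

## 2 Related Work

**Weighted ERM and fast rates.** The criteria (1) and (2) come from [1], the closest earlier work. The effect of estimated weights on ERM is also analyzed in [2]. Fast rates for the ordinary excess risk are available under noise conditions [3, 4], or with a reject option [5]. We impose no noise condition, and our final classifier never abstains.

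**Repeated labels and active learning.** The choice between relabeling and collecting new instances has been studied for other objectives [6, 7, 8, 9]. Kääriäinen [10] removes label noise by sequential repeated queries. Hanneke and Yang [11] develop this idea into minimax bounds for the ordinary excess risk, up to logarithmic factors. Zhu and Nowak [12] avoid low-margin instances by abstention, using a model of the regression function. One would expect repeated queries at every dyadic margin to reach (1) and (2) up to polylogarithmic factors. Our concern is the exact order, at which the two criteria differ.

**Tools.** Our tests are Wald's [13], and spreading effort over dyadic scales is Levin's work investment strategy (see [14]). Rare biased coins are studied in [15, 16], and Lee and Valiant [16] also reduce adaptive lower bounds to single coins. Our abstaining predictor is in the spirit of Goel et al. [17], who use shattering probabilities under a known marginal. We use expected pattern counts, together with the one-inclusion density bound [18] and the weighted majority update [19]. Scales are selected by a variant of Exp3 [20], as distributions are in on-demand multi-distribution learning [21].

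## 3 A Road Map

**Notation.** The marginal of $x$ is $\mu$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout, $d\ge1$, $0<\varepsilon\le1/256$ and $0<\delta\le1/20$. We make the usual measurability assumptions on $\mathcal F$.

**Problem setup.** A learner draws unlabeled instances from $\mu$ at no cost. It may request any number of labels at a drawn instance, and the answers are independent draws from the law of $y$ given $x$. After at most $N$ requests in total, it outputs a classifier, not necessarily in $\mathcal F$. Our lower bounds hold even if the learner knows $\mu$ and may query any point.

**Definition 1 (Label complexity).** The label complexity of a guarantee is the least $N$ with which some learner achieves it, with probability at least $1-\delta$, for every distribution with $f^*\in\mathcal F$.

**Definition 2 (Thick class).** A class of VC dimension $d$ is *thick* if there are disjoint infinite sets $B_1,\dots,B_d$ such that, for each $s\in\{-1,1\}^d$, some member of the class equals $s_b$ on $B_b$ for all $b$.

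For example, affine halfspaces in $\mathbb R^{d-1}$ are thick: take small balls around the vertices of a simplex. The upper bounds below hold for every VC class and the lower bounds for every thick class.

The argument has three parts.

- We construct a predictor that abstains on mass at most $16^{-i}$ and can be corrected only $O(di)$ times, however the corrections are chosen (Lemma 1). Consulting these predictors in the order $i=1,2,\dots$ gives a classifier.
- We oversample the region served by the $i$th predictor by a factor $2^i$, which is affordable because that region is small. The total search effort is then proportional to $\sum_i2^{-i}di=O(d)$. Multiplicative weights direct this effort to the margin scales at which mistakes are being found.
- For the lower bounds, we hide a few informative instances among fair coins, at an unknown margin. Doob's inequality shows that the costs of detecting different margins add up (Lemma 3).

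## 4 Main Results

We state the results for (2) and (1) first, and then for general weights. Proofs are in the appendix.

### 4.1 Conditional risk at all thresholds

**Theorem 4.1 (Conditional bounds).** *For every class of VC dimension $d$, the label complexity $N$ of (2) satisfies*
$$N\lesssim\frac{d+\Lambda\log(\Lambda/\delta)}{\varepsilon}.$$
*If the class is thick, then $N\gtrsim\big(d+\Lambda\log(1/\delta)\big)/\varepsilon$.*

The bounds match whenever $d\ge\Lambda\log\Lambda$ or $\delta\le1/\Lambda$.

**Remark 1 (Unconditional risk).** By (2), the ordinary excess risk is at most $c\,\mu(\omega<c)+\varepsilon/c$ for every $c$, and so at most $2\sqrt\varepsilon$. When the term $d/\varepsilon$ dominates, this is $O(\sqrt{d/N})$. Thus the learner keeps the worst-case guarantee of ERM on $N$ distinct instances. If $\mu(\omega<c)\le Ac^\alpha$ for all $c$, the same learner has excess risk $O_{A,\alpha}\big((d/N)^{(1+\alpha)/(2+\alpha)}\big)$.

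Choosing which instances to label is not enough. Some must be labeled many times.

**Proposition 1.** *Let $\mathcal F$ be thick and $1\le k\le1/(256\varepsilon)$. A learner that achieves (2) with at most $k$ labels at each point needs $N\gtrsim(d+\log(1/\delta))/(k\varepsilon^2)$.*

### 4.2 Weighted excess risk

**Theorem 4.2 (Weighted bound).** *For every class of VC dimension $d$, the label complexity of (1) is $O\big((d+\log(1/\delta))\Lambda/\varepsilon\big)$. For thick classes it is of exactly this order.*

**Remark 2 (Why the criteria differ).** In the hard instance, the sets $B_b$ hide their informative points at margins spread over about $\Lambda$ scales. The weighted risk adds up the errors at all scales. A single threshold in (2) is sensitive mainly to the scales just above it.

For (1) there is also a simple optimal procedure. It realizes the weights of [1] by rejection sampling, without estimating them.

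**Theorem 4.3 (A fixed relabeling rule).** *There is a randomized stopping rule, depending only on $\varepsilon$, that reads labels of an instance $x$ and returns $V\in\{-1,1,\perp\}$. At every $x$, it uses $O(\Lambda)$ labels in expectation and satisfies*
$$\frac{\omega^2(x)-\varepsilon}{16}\le\mathbb P(V=f^*(x))\le2\omega^2(x)+\varepsilon,\qquad\mathbb P(V=-f^*(x))\le\varepsilon. \tag{3}$$
*Applying it to $\lceil(d+\log(1/\delta))/\varepsilon\rceil$ i.i.d. instances gives a learner that uses $O((d+\log(1/\delta))\Lambda/\varepsilon)$ labels and, with probability at least $1-\delta$, achieves*
$$\mathcal R(\hat f)\lesssim\inf_{f\in\mathcal F}\mathcal R(f)+\varepsilon,$$
*whether or not $f^*\in\mathcal F$.*

### 4.3 General case

Call $\phi:[0,\infty)\to[0,1]$ a *profile* if it is nondecreasing, $\phi(0+)=0$, and $\phi=1$ on $[1,\infty)$. Define

$$\mathcal R_\phi(h)\triangleq\mathbb E[\phi(\omega)\mathbf 1\{h\ne f^*\}],\qquad\mathcal C_\phi(h)\triangleq\sup_{0<c\le1}\phi(c)\,\mu(h\ne f^*,\ \omega\ge c),$$

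so that $\mathcal C_\phi\le\mathcal R_\phi$. Let $N_{\mathcal R}$ and $N_{\mathcal C}$ be the label complexities of $\mathcal R_\phi\le\varepsilon$ and $\mathcal C_\phi\le\varepsilon$. For $0<u<1$, put

$$M_\phi(u)\triangleq\sup_{t:\,\phi(t)>u}\frac{\phi(t)}{t^2},\qquad I_\phi(u)\triangleq\int_{\{t:\,\phi(t)>u\}}\frac{\phi(t)}{t^2}\,\frac{dt}t.$$

**Theorem 4.4 (Upper bounds).** *There is a universal $C_0\ge1$ such that, for every profile and every class of VC dimension $d$, with $u=\varepsilon/C_0$,*
$$N_{\mathcal C}\lesssim\frac{d\,M_\phi(u)+I_\phi(u)\log(\Lambda/\delta)}\varepsilon,\qquad N_{\mathcal R}\lesssim\frac{(d+\log(1/\delta))\,I_\phi(u)}\varepsilon.$$

**Theorem 4.5 (Lower bounds).** *For every profile and every thick class, with $u=128\varepsilon$,*
$$N_{\mathcal C}\gtrsim\frac{d\,M_\phi(u)+I_\phi(u)\log(1/\delta)}\varepsilon,\qquad N_{\mathcal R}\gtrsim\frac{(d+\log(1/\delta))\,I_\phi(u)}\varepsilon.$$

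**Remark 3 (Examples).** Take a thick class and $\phi(t)=t^p$ on $[0,1]$. Up to constants depending on $p$, both complexities equal $(d+\log(1/\delta))\varepsilon^{-2/p}$ for $0<p<2$, and $(d+\log(1/\delta))/\varepsilon$ for $p>2$. The weight of [1] corresponds to $p=2$, the only power at which they separate.

The profile $\phi(t)=t\mathbf 1\{t\ge c\}$ on $[0,1]$ measures the excess risk incurred on the single region $\{\omega\ge c\}$. For $128\varepsilon<c\le1$ it has $N_{\mathcal R}\asymp(d+\log(1/\delta))/(c\varepsilon)$, however noisy the rest of the domain is.

## 5 Discussion, Limitation, and Future Work

Selective relabeling removes the need for a margin model and reaches the conditional bounds with fewer labels than the guarantee for oracle weights. It does require a stronger sampling model than [1]: repeated labels must be conditionally independent, and unlabeled instances are free.

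The learner of Theorem 4.4 is not computationally efficient, and it uses a finite but very large unlabeled sample. Theorem 4.3 needs few instances but pays the factor $\Lambda$. We do not know whether an oracle-efficient learner can attain Theorem 4.1. The gap between $\log(\Lambda/\delta)$ and $\log(1/\delta)$ in the additive term also remains open, and we have not treated the regression setting of [1].

## A Proofs and Discussions

We first define two subroutines. Their properties are proved in Appendix B.

**Sequential tests.** Let $s\in\{-1,1\}$, $0<c\le1$ and $\lambda\ge1$. The *basic test* with parameters $(s,c,\lambda)$ reads labels $y_1,y_2,\dots$ at $x$ and tracks $Q_k=\sum_{l\le k}(sy_l-3c/4)$. It accepts as soon as $Q_k\ge2\lambda/c$ and rejects as soon as $Q_k\le-2/c$. It also rejects if neither has happened by time $\lceil120\lambda/c^2\rceil$.

The *audited test* runs the basic test with $(s,c/2,\lambda)$ with probability $1/(2\lambda)$, and with $(s,c,\lambda)$ otherwise.

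**Abstaining predictors.** For $w:\mathcal F\to[0,1]$ and a sequence $S$ of $n$ instances, let

$$|w|_S\triangleq\sum_{p\in\{-1,1\}^n}\sup\{w(f):f|_S=p\},\qquad Z_n(w)\triangleq\mathbb E_{S\sim\mu^n}|w|_S,$$

where $\sup\emptyset=0$. Write $w^{x,y}(f)=w(f)\mathbf 1\{f(x)=y\}$.

*Predictor $i$* uses $n=9\cdot16^id$ and keeps a weight function $w$, initially equal to $1$. It estimates $r_y(x)=Z_n(w^{x,y})/Z_n(w)$ by

$$\hat r_y(x)=\sum\nolimits_l|w^{x,y}|_{S_l}\Big/\sum\nolimits_l|w|_{S_l},$$

using a batch of fresh unlabeled samples $S_l\sim\mu^n$. Call $x$ *accurate* if $|\hat r_y(x)-r_y(x)|\le1/8$ for both $y$.

The predictor abstains at $x$ if both estimates exceed $3/4$. Otherwise it predicts a label $y$ with $\hat r_{-y}(x)\le3/4$. If that prediction is *reported* as a mistake, it halves $w(f)$ for every $f$ with $f(x)=y$. The report is *false* if $y=f^*(x)$.

### A.1 Reduction to dyadic levels

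Fix $0<u<1$ and $J=\lceil\log_2(1/u)\rceil$. For $1\le j\le J$, define

$$c_j=\inf\{t:\phi(t)>2^{j-1}u\}\in(0,1],\qquad M_j=2^j/c_j^2,\qquad e_j(h)=\mu(h\ne f^*,\ \omega\ge c_j).$$

Put $\bar M=\max_jM_j$ and $\Sigma=\sum_jM_j$. If $\phi(t)>u$, the largest $j$ with $\phi(t)>2^{j-1}u$ satisfies $t\ge c_j$ and $\phi(t)\le2^ju$. Hence

$$\mathcal R_\phi(h)\le u\Big(1+\sum_j2^je_j(h)\Big),\qquad\mathcal C_\phi(h)\le u\Big(1+\max_j2^je_j(h)\Big). \tag{4}$$

The same observation gives $M_\phi(u)\le u\bar M$, and letting $t\downarrow c_j$ gives $M_\phi(u)\ge uM_j/2$. Also, $\sum_j2^j\mathbf 1\{\phi(t)>2^{j-1}u\}$ lies between $\phi(t)/u$ and $4\phi(t)/u$ on $\{\phi>u\}$, and vanishes elsewhere. Its integral against $t^{-3}dt$ is $\Sigma/2$. Therefore

$$\bar M\asymp M_\phi(u)/u,\qquad\Sigma\asymp I_\phi(u)/u. \tag{5}$$

### A.2 Proof of Theorem 4.4

One algorithm serves both criteria, with different parameters:

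- For $\mathcal R_\phi$, take $D=d+\log(1/\delta)$ and $\theta=1$.
- For $\mathcal C_\phi$, take $\ell=\log(2J/\delta)$, $D=d+\ell$ and $\theta=\ell/D$.

Let $\Delta=4^{-J-1}$ and $T=\lceil D/\Delta\rceil$, so that $D\le\Delta T\le2D$. Initialize predictors $1,\dots,J$ and level weights $v_{1,j}=1$. At each step $t=1,\dots,T$:

1. Refresh the estimates $\hat r$ of all predictors. Let $i_t(x)$ be the first predictor that does not abstain at $x$, and let $h_t(x)$ be its prediction. If all abstain, set $i_t(x)=\infty$ and $h_t(x)=1$.
2. Set $p_{t,j}=\theta+v_{t,j}/\sum_lv_{t,l}$. Draw $x_t\sim\mu$ and write $i=i_t(x_t)$.
3. Select at most one level, choosing $j$ with probability $\Delta p_{t,j}2^{i+j}$ if $i\le\lceil j/2\rceil$, and with probability zero otherwise. These probabilities sum to at most $1$ because $p_{t,j}\le2$.
4. If $j$ is selected, run the audited test at $x_t$ with parameters $(-h_t(x_t),c_j,2j)$. If it accepts, report a mistake to predictor $i$ and set $G_{t,j}=2^{-i}$. All other $G_{t,j}$ are zero.
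5. For every $j$, set $v_{t+1,j}=v_{t,j}(1+X_{t,j})$, where $X_{t,j}=\theta G_{t,j}/p_{t,j}\in[0,1]$.

The output $\hat f$ is the majority vote of $h_1,\dots,h_T$, so

$$e_j(\hat f)\le\frac2T\sum_te_j(h_t). \tag{6}$$

We analyze the run without a label budget, on the intersection of at most five events, each of probability at least $1-\delta/5$. The actual learner aborts if it would exceed the bound (9) below. Let $\mathbb E_t$ denote expectation given everything before the draw of $x_t$.

**Accuracy.** The first event is that, for every step and predictor, the inaccurate points have mass at most $16^{-J}/2$ and do not include $x_t$. By Lemma 1(c), Fubini's theorem and Markov's inequality, it fails with probability at most $TJ\xi(1+2\cdot16^J)$. We choose $\xi$ to make this at most $\delta/5$.

On this event, predictor $i$ always abstains on mass at most $16^{-i}$, by Lemma 1(a). Writing $A_{t,j}=\{x:i_t(x)\le\lceil j/2\rceil\}$, we get

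$$\mu(A_{t,j}^c)\le4^{-j},\qquad\int_{\{i_t<\infty\}}2^{i_t}\,d\mu\le\sum_{i\ge1}2^i16^{1-i}\le3.$$

Let $a_{t,j}(x)$ be the acceptance probability of the level-$j$ test at $x$. By Lemma 2, it is at least $1/2$ where $h_t\ne f^*$ and $\omega\ge c_j$. Thus

$$\mathbb E_tG_{t,j}=\Delta p_{t,j}2^j\int_{A_{t,j}}a_{t,j}\,d\mu\ \ge\ \tfrac12\Delta p_{t,j}2^j\big(e_j(h_t)-4^{-j}\big)_+. \tag{7}$$

**Reports.** Suppose predictor $i$ receives $K_i$ reports, of which $W_i$ are false. Where $h_t=f^*$, Lemma 2 gives $a_{t,j}\le e^{-2j}$. The conditional mean increment of $\sum_i2^{-i}W_i$ at each step is therefore at most $2\Delta\sum_j2^je^{-2j}\le\Delta$. Lemma 4 gives $\sum_i2^{-i}W_i\lesssim D$, which is the second event.

Lemma 1(b), followed by another application of Lemma 4 (the third event), now yields

$$\sum_{t,j}G_{t,j}=\sum_i2^{-i}K_i\le\sum_i2^{-i}(96di+12W_i)\lesssim D,\qquad\sum_{t,j}\mathbb E_tG_{t,j}\lesssim D. \tag{8}$$

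**Labels.** By Lemma 2, the conditional mean number of labels at step $t$ is at most a constant times

$$\Delta\sum_jp_{t,j}M_j\int_{A_{t,j}}2^{i_t}(1+j^2a_{t,j})\,d\mu\ \le\ 3\Delta\sum_jp_{t,j}M_j+\sum_jj^22^{\lceil j/2\rceil-j}M_j\,\mathbb E_tG_{t,j}.$$

The right side is $\lesssim\Delta(\bar M+\theta\Sigma)+\bar M\sum_j\mathbb E_tG_{t,j}$. A single step uses $O(\max_jj/c_j^2)=O(\bar M)$ labels. By (8) and Lemma 4 (the fourth event), the total number of labels is

$$O\big(D\bar M+\theta D\,\Sigma\big). \tag{9}$$

**Weighted risk.** Here $p_{t,j}\ge1$. Combining (6), (7) and (8) with $\Delta T\ge D$ gives $\sum_j2^je_j(\hat f)\lesssim1$. The cost (9) is $O(D\Sigma)$.

**Conditional risk.** Since $p_{t,j}\ge v_{t,j}/\sum_lv_{t,l}$, the sum of the level weights grows at step $t$ by a factor of at most $1+\theta\sum_jG_{t,j}$. For every $j$, (8) therefore gives

$$\tfrac12\sum_tX_{t,j}\le\log v_{T+1,j}\le\log J+\theta\sum_{t,l}G_{t,l}\lesssim\ell.$$

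Lemma 4 and a union bound over $j$ (the fifth event) give $\sum_t\mathbb E_tX_{t,j}\lesssim\ell$ for all $j$. By (7),

$$\mathbb E_tX_{t,j}\ge\tfrac12\theta\Delta2^j\big(e_j(h_t)-4^{-j}\big).$$

As $\theta\Delta T\ge\ell$, it follows from (6) that $\max_j2^je_j(\hat f)\lesssim1$. The cost (9) is $O(d\bar M+\ell\Sigma)$.

None of the constants depends on $u$. Taking $u=\varepsilon/C_0$ with $C_0$ large, and applying (4) and (5), proves both bounds. ∎

### A.3 Proof of Theorem 4.5

For fair signs $y_1,y_2,\dots$, a sign $s$ and a bounded stopping time $\tau$, define

$$L_k=\prod_{l\le k}(1+scy_l),\qquad\kappa(q,c)=-\mathbb E\log(1-q+qL_\tau). \tag{10}$$

**Claim.** *Take finitely many pairs $(q_j,\gamma_j)\in(0,1/2]\times(0,1]$ with $q_j\phi(\gamma_j)>64\varepsilon$, and a probability vector $\pi$. Suppose that $\sum_j\pi_j\kappa(q_j,\gamma_j)\le\beta\,\mathbb E\tau$ for all $s$ and $\tau$. Consider a learner with budget $N$ for a thick class.*

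*(a) If it achieves $\mathcal C_\phi\le\varepsilon$, then $N\ge\log(1/\delta)/(4\beta)$.*

*(b) If it achieves $\mathcal R_\phi\le\varepsilon$, then $N\ge d/(16\beta)$. With only one pair, $\mathcal C_\phi\le\varepsilon$ suffices.*

*If the learner requests at most $k$ labels per point, the hypothesis is needed only for $\tau\le k$.*

*Proof.* Let $d'=1$ for (a) and $d'=d$ for (b). Choose a block of $n$ points from each of $B_1,\dots,B_{d'}$, and let $\mu$ be uniform on their union.

In a *null* block, all labels are fair. In a block of *state* $(j,s)$, each point is independently active with probability $q_j$. Labels have mean $s\gamma_j$ at active points and are fair elsewhere. Every realization has a Bayes classifier in $\mathcal F$. If only one index $j$ occurs, then $\mathcal C_\phi=\mathcal R_\phi$.

The transcript consists of the learner's randomness, its unlabeled draws and the observed labels. Let $\hat s_b$ be the majority value of $\hat f$ on block $b$. Call a block of state $(j,s)$ *missed* if $\hat s_b\ne s$.

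A missed block contains at least $n/2-N$ never-labeled points with $\hat f\ne s$. Given the states and the transcript, these are independently active with probability $q_j$. So, with probability $1-o(1)$ as $n\to\infty$, every missed block has at least $q_jn/4$ misclassified active points. It then contributes more than $16\varepsilon/d'$ to $\mathcal R_\phi$.

Fix a block $b$ and a law for the other blocks. Let $P_0$ and $P_{j,s}$ be the laws of the transcript when $b$ is null and when it has state $(j,s)$. Their likelihood ratio is

$$\frac{dP_{j,s}}{dP_0}=\prod_{x\text{ in block }b}(1-q_j+q_jL^x),$$

where $L^x$ is the product of $1+s\gamma_jy$ over the labels observed at $x$.

Under $P_0$, generate all label sequences in advance and condition on everything except the sequence at $x$. The number of requests at $x$ is then a bounded stopping time of that sequence. Summing over $x$, and writing $N_b$ for the number of requests in the block,

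$$\sum_j\pi_j\,\mathrm{KL}(P_0\|P_{j,s})\le\beta\,\mathbb E_0N_b. \tag{11}$$

For (a), choose $s$ with $P_0(\hat s_1\ne s)\ge1/2$. Then choose $j$ with $\mathrm{KL}(P_0\|P_{j,s})\le\beta N$. Correctness forces $P_{j,s}(\hat s_1\ne s)\le\delta+o(1)$. By data processing,

$$\beta N\ge\tfrac12\log\frac1{\delta+o(1)}-\log2.$$

Letting $n\to\infty$ and using $\delta\le1/16$ proves (a).

For (b), let each block independently be null with probability $1/2$ and have state $(j,s)$ with probability $\pi_j/4$. Then $\mathbb E_0N_b\le2\mathbb EN_b$. By (11), Pinsker's inequality and Jensen's inequality, block $b$ is missed with probability at least $\frac14-\frac12\sqrt{\beta\,\mathbb EN_b}$.

If $\beta N\le d/16$, the expected fraction of missed blocks is thus at least $1/8$. That fraction is then at least $1/16$ with probability at least $1/16$. Hence $\mathcal R_\phi>\varepsilon$ with probability at least $1/16-o(1)>\delta$, a contradiction. ∎

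Now apply Section A.1 with $u=128\varepsilon$. Put $q_j=2^{-j}$ and $\gamma_j=\min(1,2c_j)$. Then $q_j\phi(\gamma_j)>64\varepsilon$, and $M_j'\triangleq1/(q_j\gamma_j^2)\ge M_j/4$.

Let $\mathcal J$ be any set of levels whose values $\gamma_j^{-2}$ lie in distinct intervals $[2^a,2^{a+1})$, $a\in\mathbb Z$. For any $z$, those values that are below $z$ sum to at most $3z$. Lemma 3 gives

$$\sum_{j\in\mathcal J}M_j'\kappa(q_j,\gamma_j)\le4\,\mathbb E\tau+5\,\mathbb E\sum_{j\in\mathcal J}\gamma_j^{-2}\mathbf 1\{\gamma_j^{-2}<4H^2\}\le4\,\mathbb E\tau+60\,\mathbb EH^2\le244\,\mathbb E\tau.$$

The Claim therefore applies with $\pi_j\propto M_j'$ and $\beta=244/\sum_{j\in\mathcal J}M_j'$.

Taking $\mathcal J$ to be a single maximizing level gives $N_{\mathcal C}\gtrsim d\bar M$.

Next, group all levels by the dyadic interval containing $\gamma_j^{-2}$, and keep the largest $j$ in each group. The kept level carries at least a quarter of its group's total $M_j'$, so $\beta\lesssim1/\Sigma$. This gives $N_{\mathcal R}\ge N_{\mathcal C}\gtrsim\Sigma\log(1/\delta)$ and $N_{\mathcal R}\gtrsim d\Sigma$. Equation (5) completes the proof. ∎

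### A.4 Proofs of Theorems 4.1 and 4.2 and Proposition 1

Take $\phi(t)=\min(t^2,1)$. Then $\mathcal R_\phi=\mathcal R$, $M_\phi(u)=1$ and $I_\phi(u)=\frac12(1+\log(1/u))$. Writing $e(t)=\mu(h\ne f^*,\omega\ge t)$, we have

$$c\,e(c)\le\mathbb E\big[\omega\mathbf 1\{h\ne f^*,\ \omega\ge c\}\big]=c\,e(c)+\int_c^1e(t)\,dt\le\frac{2\,\mathcal C_\phi(h)}c.$$

So $\mathcal C_\phi\le\varepsilon/2$ implies (2), and (2) implies $\mathcal C_\phi\le\varepsilon$. Both theorems now follow from Theorems 4.4 and 4.5.

For Proposition 1, apply the Claim to the single pair $q=128\varepsilon k$, $\gamma=k^{-1/2}$. The last part of Lemma 3 gives $\beta\lesssim q^2\gamma^2\asymp k\varepsilon^2$. The case $k=1$ also covers ordinary i.i.d. sampling, since repeated instances have probability $o(1)$ in the construction. ∎

### A.5 Proof of Theorem 4.3

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $c_j^2=2^{j-1}\varepsilon$ for $1\le j\le J$, so that $1/2\le c_J^2<1$. The rule selects level $j$ with probability $c_j^2/2$, and no level with the remaining probability. If $j$ is selected, it draws a uniform sign $s$ and runs the basic test with $(s,c_j,2j)$. It returns $s$ on acceptance and $\perp$ in all other cases.

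We use Lemma 2 to verify (3).

- Tests with $s=-f^*(x)$ contribute acceptance probability at most $\sum_jc_j^2e^{-2j}/4\le\varepsilon$. The same holds for tests with $s=f^*(x)$ and $c_j\ge2\omega$.
- The remaining tests contribute at most $\sum_{c_j<2\omega}c_j^2/4\le2\omega^2$.
- If $\omega^2\ge\varepsilon$, the largest $j$ with $c_j\le\omega$ has $c_j^2\ge\omega^2/2$. It contributes at least $c_j^2/8\ge\omega^2/16$ to $\mathbb P(V=f^*(x))$.

The expected number of labels is $\lesssim J+J\sum_{c_j<2\omega}c_j/\omega\lesssim\Lambda$. The maximum is $\lesssim\max_jj/c_j^2\le1/\varepsilon$. By Lemma 4, the total over the $n=\lceil(d+\log(1/\delta))/\varepsilon\rceil$ instances is $O(n\Lambda)$ with probability at least $1-\delta/2$. The learner aborts otherwise.

Replace each discarded instance by a new point $x_\perp$ with label $1$, and extend every $f\in\mathcal F$ by $f(x_\perp)=1$. This gives $n$ i.i.d. labeled examples and leaves the VC dimension unchanged. Let $\mathrm{err}$ denote misclassification probability under their law. By (3), $\mathrm{err}(f)\le2\mathcal R(f)+\varepsilon$ for $f\in\mathcal F$, and $\mathcal R(h)\le16\,\mathrm{err}(h)+\varepsilon$ for every $h$.

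Theorem 1.1 of [22] provides, for any class of VC dimension $d$, a learner whose error under any distribution is at most

$$2.1\,\mathrm{err}^*+O\Big(\sqrt{\mathrm{err}^*(d+\log(2/\delta))/n}+(d+\log(2/\delta))/n\Big)$$

with probability at least $1-\delta/2$, where $\mathrm{err}^*$ is the best error in the class. This bound is $O(\mathrm{err}^*+\varepsilon)$, which proves the theorem. ∎

## B Technical Lemmas

**Lemma 1 (Abstaining predictor).** *Predictor $i$ has the following properties.*

*(a) The accurate points at which it abstains have mass at most $16^{-i}/2$.*

*(b) Suppose $f^*\in\mathcal F$. If the predictor receives $K$ reports, all at accurate points, and $W$ of them are false, then $K\le96di+12W$.*

*(c) For every $\xi>0$, there is a batch size depending only on $\xi,i,d$ for which each fixed $x$ is inaccurate with probability at most $\xi$.*

*Proof.* (a) By [18], a set $A\subseteq\{-1,1\}^{n+1}$ of VC dimension at most $d$ contains at most $d|A|$ unordered pairs that differ in exactly one coordinate. The number of such pairs for coordinate $l$ is $|A|$ minus the size of the projection that deletes $l$. By exchangeability,

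$$(n+1)\big(Z_{n+1}(w)-Z_n(w)\big)\le d\,Z_{n+1}(w)$$

whenever $w$ is the indicator of a subclass. The identity $|w|_S=\int_0^1|\mathbf 1\{w>z\}|_S\,dz$ extends this to all $w$.

Moreover, $|w^{x,1}|_S+|w^{x,-1}|_S=|w|_{(S,x)}\ge|w|_S$. Hence $r_1+r_{-1}-1$ is nonnegative, and

$$\int(r_1+r_{-1}-1)\,d\mu=\frac{Z_{n+1}(w)}{Z_n(w)}-1\le\frac d{n+1-d}\le\frac{16^{-i}}8.$$

At an accurate point of abstention, both $r_y$ exceed $5/8$, so the integrand exceeds $1/4$. Markov's inequality gives (a).

(b) A report against the prediction $y$ at $x$ replaces $w$ by $(w+w^{x,-y})/2$. The functional $Z_n$ is sublinear, and $r_{-y}(x)\le7/8$ at an accurate point. So each report multiplies $Z_n(w)$ by at most $15/16$.

Initially $Z_n\le(en/d)^d\le e^{6di}$ by Sauer's lemma. At the end $Z_n(w)\ge w(f^*)=2^{-W}$. Therefore $K/16\le6di+W\log2$.

(c) Divide the numerator and denominator of $\hat r_y(x)$ by $\sup w>0$. Their summands then lie in $[0,2^n]$ and $[1,2^n]$, respectively. Hoeffding's inequality applies uniformly in $w$, $x$ and $\mu$. ∎

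**Lemma 2 (Tests).** *Let $b=s\,\mathbb E[y\mid x]$. Write $a$ for the acceptance probability and $\tau$ for the number of labels read. Both tests satisfy $\tau\lesssim\lambda/c^2$, and $a\ge1/2$ if $b\ge c$. Moreover:*

- *The basic test has $a\le e^{-\lambda}$ and $\mathbb E\tau\le16/c^2$ if $b\le c/2$. It has $\mathbb E\tau\lesssim\lambda/(cb)$ if $b>c/2$.*
- *The audited test has $a\le e^{-\lambda}$ if $b\le0$. It has $\mathbb E\tau\lesssim(1+\lambda^2a)/c^2$ for every $b$.*

*Proof.* Consider the basic test. If $b\le c/2$, Hoeffding's lemma makes $\exp(cQ_k/2)$ a supermartingale, so $a\le e^{-\lambda}$. Wald's identity gives $(c/4)\mathbb E\tau\le-\mathbb EQ_\tau\le2/c+2\le4/c$.

If $b\ge c$, then $\exp(-cQ_k/2)$ is a supermartingale, so the lower barrier is reached with probability at most $e^{-1}$. Wald's identity gives $(b/4)\mathbb E\tau\le2\lambda/c+1$, so $\mathbb E\tau\le12\lambda/(cb)$. The time limit is therefore reached with probability at most $1/10$, and $a\ge1/2$. For $c/2<b<c$, the bound on $\mathbb E\tau$ follows from the time limit.

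The audited test inherits the bounds on $a$ from its two branches. The branch with $c/2$ adds $O(1/c^2)$ to the mean cost. The other branch costs $O(1/c^2)$ on average if $b\le c/2$, and $O(\lambda/c^2)$ otherwise. In the latter case, the branch with $c/2$ ensures $a\ge1/(4\lambda)$, so $\lambda\le4\lambda^2a$. ∎

**Lemma 3 (Information at one point).** *In the setting of (10), let $0<q\le1/2$, $0<c\le1$ and $H=\max_{k\le\tau}|y_1+\dots+y_k|$. Then $\mathbb EH^2\le4\,\mathbb E\tau$ and*
$$\kappa(q,c)\le4q^2c^2\,\mathbb E\tau+5q\,\mathbb P\big(H>1/(2c)\big).$$
*If $\tau\le1/c^2$, then $\kappa(q,c)\lesssim q^2c^2\,\mathbb E\tau$.*

*Proof.* The first assertion is Doob's inequality combined with Wald's second identity.

Put $z=q(L_\tau-1)\ge-1/2$. Since $\mathbb Ez=0$,

$$\kappa=\mathbb E[z-\log(1+z)]\le\mathbb E\min(z^2,|z|).$$

Let $\sigma$ be the first time that $L_k>2$, and let $A=\{\sigma\le\tau\}$. As $L_k\le\exp(c|y_1+\dots+y_k|)$, the event $A$ implies $H>1/(2c)$. Orthogonality of martingale increments gives

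$$\mathbb E[(L_\tau-1)^2\mathbf 1_{A^c}]\le\mathbb E(L_{\tau\wedge\sigma}-1)^2=c^2\,\mathbb E\sum_{0\le k<\tau\wedge\sigma}L_k^2\le4c^2\,\mathbb E\tau.$$

On $A$ we have $L_\sigma\le4$, so optional stopping gives $\mathbb E[|L_\tau-1|\mathbf 1_A]\le5\,\mathbb P(A)$. This proves the main bound.

If $\tau\le1/c^2$, then on $A$ the conditional second moment of $L_\tau$ at time $\sigma$ is at most $16(1+c^2)^{1/c^2}\le16e$. Also $\mathbb P(A)\le4c^2\,\mathbb EH^2\le16c^2\,\mathbb E\tau$. Hence $\kappa\le\mathbb Ez^2\lesssim q^2c^2\,\mathbb E\tau$. ∎

**Lemma 4 (Multiplicative concentration).** *Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\mathbb E_tX_t$ given the past. Each of the following holds with probability at least $1-\rho$:*
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\log(1/\rho),\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\log(1/\rho).$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Thus $\exp\sum_t(X_t-2\mathbb E_tX_t)$ and $\exp\sum_t(\frac12\mathbb E_tX_t-X_t)$ have mean at most $1$. Apply Markov's inequality. ∎
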